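# Trivial Bayes Sets and Admissibility of the Empty Set under Nonlinear Losses

Claude

*Autonomous unpublished manuscript*

Key Words and Phrases: Confidence sets, Size function, Bayes sets, Admissibility, Integral tests.

AMS Subject Classification: Primary 62C15, Secondary 62C10, 62F25.

## Summary

When a set estimator is charged for noncoverage and for a bounded function of its volume, the empty set may be optimal. Casella, Hwang and Robert determined when this happens for three families of size functions and conjugate normal priors. We give necessary and sufficient conditions that cover all continuous size functions and all proper priors on a normal mean. We also decide, for each such loss and in each dimension, whether the empty set is admissible. Finally, we characterize the losses whose proper Bayes sets are nontrivial in every location family. The rational loss has this property, and its tail has the critical exponent.

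## 1. Introduction

A set estimator should be small and should contain the parameter. The traditional way of combining these demands is a loss linear in volume and coverage, as in Joshi (1969) and Meeden and Vardeman (1985). Casella, Hwang and Robert (1993), following an observation of J. Berger, showed that such a loss can favor the empty set precisely when the data are least informative. This motivates the losses

$$L(\theta,C)=S[\mathrm{vol}(C)]+\mathbb I(\theta\notin C),\qquad \theta\in\mathbb R^p, \tag{1.1}$$

where the *size function* $S$ is continuous and nondecreasing, with $S(0)=0$ and $S(\infty)=1$. Both $\emptyset$ and $\mathbb R^p$ then have loss one, and a useful size function should keep them from being optimal.

The closest earlier work is Casella, Hwang and Robert (1992), hereafter CHR. Their Theorem 3.3 decides when the Bayes sets for a normal mean are nontrivial, for conjugate priors and three families of size functions. Their Theorem 2.3 decides when $\emptyset$ is minimax. For other priors on an unbounded space they give sufficient conditions, to be checked one posterior at a time (their Theorems 3.2 and 4.3). They also ask how far a loss can be "universal," and suggest the rational size function $v/(a+v)$. The later work surveyed by Casella and Hwang (2012) is mainly concerned with improving on the usual confidence sphere, and we know of no later answer to these questions.

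We obtain three characterizations.

* Theorem 3.3 identifies the universal size functions. Apart from those with $\liminf_{v\to0}S(v)/v=0$, they are exactly those with $\int_1^\infty\sqrt{(1-S(v))/v}\,dv=\infty$. The rational loss is one of them.
* Theorem 3.4 determines, for a normal mean and any $S$, whether some proper prior has a trivial Bayes set at one observation, with positive probability, or at every observation.
* Theorem 4.1 determines when $\emptyset$ is admissible. For $p\le2$ this is equivalent to minimaxity. For $p\ge3$ the condition is
$$\int_1^\infty[\tau^pD(\tau)]^{-2/(p-2)}\,\frac{d\tau}{\tau}=\infty,$$
where $1-D(\tau)$ is the Bayes risk of the prior $N_p(0,\tau^2I)$.

The usual confidence sphere is admissible exactly when $p\le2$ (Brown, 1966; Joshi, 1967, 1969). For the empty set, the critical dimension turns out to depend on the loss, and it can be arbitrarily large.

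Section 2 sets up the decision problem. Section 3 treats Bayes sets and Section 4 treats admissibility. Two technical arguments are placed in the Appendix.

## 2. The Decision Problem

### 2.1. Trivial Bayes Sets

Let $X\sim f(x|\theta)$, and let $R(\theta,C)$ be the risk under (1.1). As in CHR, priors have Lebesgue densities and risks are compared for almost all $\theta$. Thus $\emptyset$ is *admissible* if $R(\theta,C)\le1$ a.e. implies $R(\theta,C)=1$ a.e. A proper prior is an integrable one, not necessarily normalized. We consider only observations with $0<m(x)=\int f(x|\theta)\pi(\theta)d\theta<\infty$.

For an integrable $q\ge0$, define the *gain*

$$G(q)=\sup_C\int\big\{\mathbb I(\theta\in C)-S[\mathrm{vol}(C)]\big\}\,q(\theta)\,d\theta\ \ge0 .$$

The expression in braces lies in $[-1,1]$, so

$$G(tq)=tG(q)\quad(t\ge0),\qquad |G(q)-G(q')|\le\|q-q'\|_1. \tag{2.1}$$

The minimal posterior loss is $1-G(\pi(\cdot|x))$. We call the Bayes set at $x$ *trivial* if this gain is zero, that is, if $\emptyset$ and $\mathbb R^p$ minimize the posterior loss. For a proper prior and any estimator, randomized or not, Fubini's theorem gives

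$$\int[1-R(\theta,C)]\pi(\theta)\,d\theta\le g(\pi):=\int G\big(f(x|\cdot)\pi\big)\,dx . \tag{2.2}$$

We shall often refer to the condition

$$\liminf_{v\to0}S(v)/v>0. \tag{2.3}$$

It is equivalent to $S(v)\ge\alpha\min(v,1)$ for all $v$ and some $\alpha\in(0,1]$.

The symbol $\lesssim$ denotes inequality up to a positive factor depending only on $p$, and $B(x,r)$ is the closed ball. A set has *effective radius* $r$ if it has the volume of $B(0,r)$.

### 2.2. Nearly Normal Posteriors

In the normal model we take $X\sim N_p(\theta,I)$. A known variance $\sigma^2$ is handled by replacing $S(v)$ with $S(\sigma^pv)$. Let $Z\sim N_p(0,I)$ have density $\varphi$, and put

$$F(r)=P(|Z|\le r),\quad s(r)=S[\mathrm{vol}\,B(0,r)],\quad d=s-F,\quad u(r)=rF'(r)\propto r^pe^{-r^2/2}.$$

Theorem 2.3 of CHR states that $\emptyset$ is minimax if and only if $s\ge F$.

The behavior of $F$ at $0$ and $\infty$ gives

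$$\min(F,1-F)\lesssim u. \tag{2.4}$$

For $0\le t\le1$, the identity $F(r\sqrt{1+t})-F(r)=\int_1^{1+t}u(r\sqrt y)\,dy/(2y)$ gives

$$\tfrac14te^{-tr^2/2}u(r)\le F(r\sqrt{1+t})-F(r)\le2^{p/2}\,t\,u(r). \tag{2.5}$$

Finally, let $J_r=\mathbb I(|Z|\le r)-F(r)$. Since $u'=(p-r^2)F'$,

$$EJ_r=0,\qquad E\big[|Z|^2J_r\big]=-u(r). \tag{2.6}$$

**Lemma 2.1.** *There is a constant $A_0=A_0(p)$ with the following property. If $\psi$ is smooth and $\|\nabla^2\psi\|\le\varepsilon\le1/2$ everywhere, the density $q\propto\varphi(\cdot-x)e^\psi$ gives mass at most $F(r)+A_0\varepsilon u(r)$ to each set of effective radius $r$.*

*Proof.* The Hessian of $-\log q$ lies between $(1-\varepsilon)I$ and $(1+\varepsilon)I$. If $\theta_0$ is the mode of $q$, then

$$e^{-(1+\varepsilon)|z|^2/2}\le q(\theta_0+z)/q(\theta_0)\le e^{-(1-\varepsilon)|z|^2/2}.$$

Integrating bounds $q(\theta_0)$ on both sides and yields $\kappa^{-1}\varphi_+\le q\le\kappa\varphi_-$. Here $\varphi_\pm$ is the $N_p(\theta_0,(1\pm\varepsilon)^{-1}I)$ density and $\kappa=[(1+\varepsilon)/(1-\varepsilon)]^{p/2}$. Balls centered at $\theta_0$ maximize these normal probabilities among sets of given volume. The mass in question is therefore at most

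$$\min\Big\{\kappa F(r),\ 1-\kappa^{-1}\big[1-F(r\sqrt{1+\varepsilon})\big]\Big\}\le F(r)+2^{p/2}\varepsilon u(r)+(\kappa-1)\min\{F(r),1-F(r)\},$$

by (2.5). Now use (2.4) and $\kappa-1\lesssim\varepsilon$. □

## 3. Bayes Sets for Arbitrary Priors

We begin with a test that applies to general models. Section 3.2 lets the model vary, and Section 3.3 gives finer results for a normal mean.

### 3.1. An Integral Test for Nontriviality

The following construction supplies the posteriors with zero gain that we need.

**Lemma 3.1.** *Assume (2.3). Let $v_k\uparrow\infty$, let $E_k$ be sets with $v_{k+1}<\mathrm{vol}(E_k)<\infty$, and put*

$$c_k=\frac{2[1-S(v_k)]}{\mathrm{vol}(E_k)-v_{k+1}}.$$

*If $\sum c_k\mathrm{vol}(E_k)<\infty$, there is a bounded probability density $q=c\,\mathbb I_{E_N}+\sum_{k\ge K}c_k\mathbb I_{E_k}$, with $c>0$, such that $G(q')=0$ for every probability density $q'$ with $q/2\le q'\le\sup q$.*

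*Proof.* Choose $K$ with $v_K\ge1$ and $\sum_{k\ge K}c_k\mathrm{vol}(E_k)\le\alpha/2$. Choose $N$ with $\mathrm{vol}(E_N)\ge2v_K/\alpha$, and then $c$ so that $\int q=1$. This gives $q\le\alpha/v_K$.

A set of volume $v\le v_K$ has $q'$-mass at most $\alpha v/v_K\le S(v)$. If $v_k\le v\le v_{k+1}$ with $k\ge K$, its complement has $q'$-mass at least

$$\tfrac12c_k[\mathrm{vol}(E_k)-v_{k+1}]=1-S(v_k)\ge1-S(v).\qquad\square$$

Fix $x$, and write $\ell(\theta)=f(x|\theta)$ and $V(y)=\mathrm{vol}\{\ell>1/y\}$.

**Theorem 3.2.** *If some proper prior has a trivial Bayes set at $x$, then (2.3) holds and*

$$\int_1^\infty[1-S(V(y))]\,dy<\infty. \tag{3.1}$$

*The converse is true if $\ell$ is bounded, $V$ is finite and tends to infinity, and, for some constant $A$ and all large $y$,*

$$\int_{\{\ell>1/y\}}\frac{d\theta}{\ell(\theta)}\le Ay\,[V(y)-V(y/2)]. \tag{3.2}$$

*Proof.* Suppose the posterior $q$ has zero gain. For some $t>0$ the set $\{q>t\}$ has positive volume. Its subsets show that $S(v)\ge tv$ for small $v$, which is (2.3). The set $\{\ell>1/y\}$ shows that $1-S(V(y))\le P(1/\ell(\theta)\ge y\mid x)$. The integral in (3.1) is therefore at most $\int_{\{\ell>0\}} q/\ell\le\int\pi/m(x)<\infty$.

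For the converse, take $E_k=\{\ell>2^{-k}\}$ and $v_k=V(2^{k-2})$ for large $k$. By (3.2), $\mathrm{vol}(E_k)>v_{k+1}$ and

$$\sum_kc_k\int_{E_k}\frac{d\theta}{\ell}\le2A\sum_k2^k[1-S(V(2^{k-2}))].$$

The right side is finite by (3.1) and monotonicity. Since $\ell$ is bounded, Lemma 3.1 applies. The prior equal to $q/\ell$ on $\{\ell>0\}$ and to zero elsewhere is proper, and its posterior is $q$. □

Condition (3.2) holds for the normal likelihood, where both sides have order $y(\log y)^{p/2-1}$. It also holds for Student likelihoods, where both sides have order $yV(y)$.

### 3.2. Universal Losses

**Theorem 3.3.** *The following are equivalent.*

*a. In every model, every proper prior has a nontrivial Bayes set at every $x$ for which $\int f(x|\theta)d\theta<\infty$.*

*b. In every spherically symmetric unimodal location family, every proper prior has a nontrivial Bayes set with marginal probability one.*

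*c. Either (2.3) fails, or*

$$\int_1^\infty\sqrt{\frac{1-S(v)}{v}}\;dv=\infty. \tag{3.3}$$

*Proof.* Clearly a implies b. By monotonicity, (3.3) is equivalent to divergence of $\Sigma=\sum_{k\ge0}2^{k/2}\sqrt{1-S(2^k)}$.

Suppose a fails, and let $q=\ell\pi/m(x)$ have zero gain. Then (2.3) holds by Theorem 3.2, and $\int\sqrt q<\infty$ by the Cauchy–Schwarz inequality. Let $q^*$ be the nonincreasing rearrangement of $q$ on $(0,\infty)$. Zero gain implies

$$1-S(2^k)\le\int_{2^k}^\infty q^*\le\sum_{j\ge k}2^jq^*(2^j).$$

Hence

$$\Sigma\le\sum_{k\ge0}2^{k/2}\sum_{j\ge k}2^{j/2}\sqrt{q^*(2^j)}\le4\sum_{j\ge0}2^j\sqrt{q^*(2^j)}\le8\int\sqrt q<\infty,$$

and c fails.

Now suppose c fails. In Lemma 3.1 take $v_k=2^k$, and let $E_k$ be the centered ball of volume $2^{k+2}$. Then $c_k=2^{-k}[1-S(2^k)]\le1$ and $\sum\sqrt{c_k}\,\mathrm{vol}(E_k)=4\Sigma<\infty$. The lemma applies and gives a density $q$ with $\int\sqrt q<\infty$. This density is radial, nonincreasing in $|\theta|$, and constant on some ball $B(0,r_0)$.

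Put $\lambda=2^{2/p}$, $f(x|\theta)\propto\sqrt{q((x-\theta)/\lambda)}$ and $\pi=\sqrt q$. If $|x|\le(\lambda-1)r_0$, then $|x-\theta|/\lambda\le\max(r_0,|\theta|)$, so

$$q(\theta)\le\sqrt{q((x-\theta)/\lambda)\,q(\theta)}\le\sup q.$$

The integral of the middle term lies between $1$ and $\lambda^{p/2}=2$. The posterior thus lies between $q/2$ and $\sup q$ for all these $x$, and b fails. □

**Example 3.1.** For the rational size function $S(v)=v/(a+v)$, the integrand in (3.3) is asymptotic to $\sqrt a/v$. Its Bayes sets are therefore nontrivial for every $a$, every proper prior and every integrable likelihood. The tail exponent cannot be increased: $S(v)=1-(1+v/a)^{-\kappa}$ has this property if and only if $\kappa\le1$.

### 3.3. The Normal Mean

Put $h(r)=e^{r^2/2}[1-s(r)]$ and $h_n=\max_{n\le r\le n+1}h(r)$.

**Theorem 3.4.** *Let $X\sim N_p(\theta,I)$. There is a proper prior whose Bayes set is trivial*

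*a. at some $x$, if and only if (2.3) holds and $\int_1^\infty rh(r)\,dr<\infty$;*

*b. on a set of $x$ of positive measure, if and only if (2.3) holds and $\sum nh_n<\infty$;*

*c. at every $x$, if and only if $s>F$ on $(0,\infty)$, $\liminf_{r\to0}s(r)/F(r)>1$, and $\sum nh_n<\infty$.*

By (2.1) the posterior gain is continuous in $x$. Part c therefore also characterizes the losses for which the constant estimator $\emptyset$ is proper Bayes.

The main difficulty in b and c is to control the posterior tails for all $x$ at once. A convolution series achieves this.

**Lemma 3.5.** *Suppose $\sum nh_n<\infty$. For each $M\ge1$ there is an integer $N$ such that, for every $\delta\in(0,1]$, some smooth proper prior $\pi=e^\psi$ satisfies $|\nabla\psi|\le1$, $\|\nabla^2\psi\|\le3\delta$, and*

$$P(\theta\notin C\mid x)\ge M[1-s(r)]$$

*for all $x$ and all $C$ of effective radius $r\ge N$.*

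*Proof.* For a constant $M'$ to be fixed below, let

$$\mu(z)=M'\sum_{n\ge N}n^{2-p}h_n\,\mathbb I(n-1\le|z|\le n+3).$$

Since $\int\mu\lesssim M'\sum_{n\ge N}nh_n$, we may choose $N\ge2$ with $\int\mu\le1/2$. Put

$$k(\theta)=\exp\big(-\delta\sqrt{1+|\theta|^2}\big),\qquad \pi=k+k*\mu+k*\mu*\mu+\cdots.$$

Then $\pi$ is integrable and $\pi\ge\pi*\mu$. The bounds $|\nabla k|\le\delta k$ and $\|\nabla^2k\|\le2\delta k$ pass to $\pi$ and give the stated bounds on $\psi$. In particular, $m(x)\lesssim\pi(x)$.

Let $n\le r\le n+1$ with $n\ge N$, put $\bar r=r+1/r$, and let $e$ be a unit vector. Then

$$\pi(x+\bar re)\ge\int_{|y|\le1}\pi(x+y)\,\mu(\bar re-y)\,dy\gtrsim M'n^{2-p}h_n\,\pi(x).$$

For $0\le t\le\bar r$ we have $(\bar r^2-t^2)/2\ge\bar r-t$, and so

$$\varphi(te)\pi(x+te)\ge\varphi(\bar re)\pi(x+\bar re).$$

Also $\bar r^2\le r^2+3$. It follows that $\pi(\theta|x)\gtrsim M'n^{2-p}[1-s(r)]$ throughout $B(x,\bar r)$.

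A set of effective radius $r$ misses a part of this ball of volume $\gtrsim\bar r^p-r^p\gtrsim n^{p-2}$. Hence $P(\theta\notin C|x)\gtrsim M'[1-s(r)]$. The implied constant depends only on $p$, so $M'$, and then $N$, can be chosen independently of $\delta$. □

*Proof of Theorem 3.4.* Part a is Theorem 3.2 with $y=(2\pi)^{p/2}e^{r^2/2}$.

*Necessity in b.* Condition (2.3) follows from a. After a translation, the Bayes set is trivial on a subset $T$ of $B(0,1)$ of positive measure. For $x\in T$, comparison with $B(x,r)$ gives

$$[1-s(r)]\,m(x)\le\int_{|\theta-x|>r}\varphi(\theta-x)\pi(\theta)\,d\theta. \tag{3.4}$$

Integrating over $T$,

$$h(r)\int_Tm\le\int e^{r^2/2}P\big(|Z|>r,\ |Z-\theta|\le1\big)\,\pi(\theta)\,d\theta.$$

Let $1\le n\le r\le n+1$. The probability vanishes unless $n\le|\theta|+1$. Any sphere meets a unit ball in surface measure $\lesssim1$, so the probability is $\lesssim\int_{t_0}^\infty e^{-t^2/2}dt\le e^{-t_0^2/2}/n$, where $t_0=\max(r,|\theta|-1)$. Moreover, $(t_0^2-r^2)/2\ge t_0-r\ge|\theta|-n-2$. Therefore

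$$nh_n\int_Tm\lesssim\int e^{n-|\theta|}\,\mathbb I(n\le|\theta|+1)\,\pi(\theta)\,d\theta.$$

The sum over $n$ of the right side is $\lesssim\int\pi$.

*Sufficiency in b.* If $|\nabla\log\pi|\le1$, all posterior densities are bounded by a constant $A=A(p)\ge1$. Put $\eta=\alpha/(4A)$, and take $N$ and $\pi_0$ from Lemma 3.5 with $M=2/\eta$ and $\delta=1$. Let $v_0=\max\{1,\mathrm{vol}\,B(0,N)\}$, and let $E$ be the centered ball of volume $4v_0/\alpha$.

Add to $\pi_0$ a multiple of $e^{|\theta|^2/2}\mathbb I_E(\theta)$, chosen so that the component $\pi_0$ has posterior weight $\eta$ at $x=0$. For $x$ near $0$ this weight lies in $[\eta/2,2\eta]$, and the posterior density of the other component is at most $2/\mathrm{vol}(E)$.

For these $x$, sets of effective radius at least $N$ have no positive gain, by Lemma 3.5. Any smaller set, of volume $v$, has posterior mass at most

$$2\eta A\min(v,1)+\alpha v/(2v_0)\le\alpha\min(v,1)\le S(v).$$

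*Necessity in c.* The series converges by b. Inequality (3.4) now says that the convolution of $\pi$ with $\varphi(z)[s(r)-\mathbb I(|z|\le r)]$ is nonnegative. Normalize $\pi$ to have mass one. The Fourier transform of a nonnegative function is bounded by its integral, so

$$|\hat\pi(\xi)|\,\big|d(r)e^{-|\xi|^2/2}-E[J_r\cos(\xi\cdot Z)]\big|\le d(r).$$

In a neighborhood of $\xi=0$ we have $|\hat\pi|\ge1/2$, and there $E[J_r\cos(\xi\cdot Z)]\le3d(r)$ for all $r$.

For fixed $r$, the left side equals $|\xi|^2u(r)/(2p)+O(|\xi|^4)$ by (2.6). Thus $d(r)>0$. For fixed $\xi\ne0$, its ratio to $F(r)$ tends to $1-e^{-|\xi|^2/2}$ as $r\to0$. Thus $\liminf_{r\to0}d(r)/F(r)>0$.

*Sufficiency in c.* Take $N$ from Lemma 3.5 with $M=1$. The hypotheses imply $\inf_{0<r\le N}d(r)/u(r)>0$. Choose $\delta\le1/6$ with $3A_0\delta$ below this infimum. Then, for every $x$, Lemma 2.1 excludes a positive gain for $r\le N$, and Lemma 3.5 excludes it for $r\ge N$. □

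## 4. Admissibility of the Empty Set

Throughout this section $X\sim N_p(\theta,I)$. The Bayes risk of the prior $N_p(0,\tau^2I)$ is $1-D(\tau)$, where

$$D(\tau)=\sup_{r\ge0}\big[F\big(r\sqrt{1+\tau^{-2}}\big)-s(r)\big].$$

When $p\ge3$ and $s\ge F$, put $\nu=(p-2)/2$ and

$$H(y)=\min\Big\{1,\ \inf_{r:\,u(r)\ge y^{-\nu}}\frac{d(r)}{u(r)}\Big\},\qquad y>0.$$

The infimum is over a compact subset of $(0,\infty)$, and is $+\infty$ if that set is empty. The function $H$ is nonincreasing and measures how closely $s$ approaches $F$.

**Theorem 4.1.** *If $p\le2$, then $\emptyset$ is admissible if and only if $s\ge F$. If $p\ge3$, the following are equivalent.*

*a. $\emptyset$ is admissible.*

*b. $s\ge F$ and $\int_1^\infty H(y)\,dy=\infty$.*

*c. $\int_1^\infty[\tau^pD(\tau)]^{-2/(p-2)}\,d\tau/\tau=\infty$, the integrand being infinite where $D=0$.*

*These statements hold whether or not randomized estimators are allowed.*

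If $s(r)<F(r)$ for some $r$, then $B(X,r)$ has constant risk below one, so $\emptyset$ is inadmissible. In that case $D$ is bounded away from zero, so c fails as well. **We therefore assume $s\ge F$ for the rest of the proof.** Section 4.1 shows that a implies b, Section 4.2 proves the converse, and Section 4.3 treats $p\le2$. The equivalence of b and c is Lemma A.2.

Two earlier ideas lie behind the argument. The link between admissibility and differential inequalities was developed by Brown (1979), and Johnstone (1988) met a semilinear inequality in loss estimation. Also, with $f(w)=wH(w^{-1/\nu})$, convergence of the integral in b reads $\int_0f(w)w^{-2(p-1)/(p-2)}dw<\infty$. This has the form of the condition of Alarcón, García-Melián and Quaas (2016) for $-\Delta w\ge f(w)$ to have a positive solution in an exterior domain. The proof below does not use these results.

Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ on $|x|\le1$ and to $0$ on $|x|\ge2$.

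### 4.1. A Dominating Estimator

Let $p\ge3$ and $\int_1^\infty H<\infty$, so that $\sum4^kH(4^k)<\infty$. For a large integer $n$, put

$$b_k=4^kH(4^k)+2^{-k}\quad(k\ge n),\qquad b=\sum_{k\ge n}b_k.$$

Then $b\to0$ as $n\to\infty$. Since $H(4^k)<1$, we can choose $r_k$ with

$$u_k:=u(r_k)\ge2^{-k(p-2)},\qquad d(r_k)=H(4^k)\,u_k.$$

The first relation implies $r_k^2\lesssim k$. Define

$$w(x)=\sum_{k\ge n}b_k(4^k+|x|^2)^{-\nu},\qquad\omega_k(x)=2^{-kp}(1+4^{-k}|x|^2)^{-(p+2)/2}.$$

Direct differentiation gives

$$-\Delta w=p(p-2)\sum_{k\ge n}b_k\omega_k,\qquad\|\nabla^jw(x)\|\lesssim b\,(2^n+|x|)^{2-p-j}\quad(0\le j\le4). \tag{4.1}$$

Use the partition of unity $\chi_n(x)=\chi(2^{-n}x)$ and $\chi_k(x)=\chi(2^{-k}x)-\chi(2^{1-k}x)$ for $k>n$. Put $w_k=w\chi_k$. This function vanishes for $|x|\ge2^{k+1}$, and

$$0\le w_k\lesssim b\,2^{-k(p-2)}\chi_k,\qquad\|\nabla^4w_k\|\lesssim b\,2^{-k(p+2)}. \tag{4.2}$$

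The functions $a_k=w_k/u_k$ satisfy $\sum a_k\lesssim b$, so $\sum a_k\le1$ for large $n$.

Consider the estimator that reports $B(x,r_k)$ with probability $a_k(x)$, and $\emptyset$ with the remaining probability. Its risk satisfies

$$1-R(\theta)=\sum_{k\ge n}\Big\{u_k^{-1}E\big[w_k(\theta+Z)J_{r_k}\big]-H(4^k)\,Ew_k(\theta+Z)\Big\}. \tag{4.3}$$

We bound both terms using

$$\mathbb I(|\theta|\le2^{k+1}+|z|)\lesssim2^{kp}\,\omega_k(\theta)\,(1+|z|)^{p+2}. \tag{4.4}$$

By (4.2) and (4.4),

$$H(4^k)\,Ew_k(\theta+Z)\lesssim b\,4^kH(4^k)\,\omega_k(\theta).$$

In the first term of (4.3), expand $w_k(\theta+Z)$ to third order about $\theta$. By symmetry and (2.6), the Taylor polynomial contributes exactly $-\Delta w_k(\theta)/(2p)$. By (4.2) and (4.4), the remainder contributes, in absolute value,

$$\lesssim b\,4^{-k}\omega_k(\theta)\,u_k^{-1}E\big[(1+|Z|)^{p+6}|J_{r_k}|\big].$$

For $r\le1$ use $|J_r|\le\mathbb I(|Z|\le r)+F(r)$, and for $r>1$ use $|J_r|\le\mathbb I(|Z|>r)+1-F(r)$. In both cases

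$$E\big[(1+|Z|)^{p+6}|J_r|\big]\lesssim(1+r)^{p+6}u(r).$$

Since $r_k^2\lesssim k$, the remainder contributes $\lesssim b\,2^{-k}\omega_k(\theta)$.

Now sum over $k$ and use $\sum\Delta w_k=\Delta w$ with (4.1). For a constant $A=A(p)$,

$$1-R(\theta)\ge(\nu-Ab)\sum_{k\ge n}b_k\omega_k(\theta).$$

Fix $n$ large enough that also $Ab<\nu$. Then $1-R(\theta)\ge c(1+|\theta|)^{-p-2}$ for all $\theta$ and some $c>0$. Lemma A.1 provides a nonrandomized estimator satisfying the same bound with $c/2$. Hence $\emptyset$ is inadmissible. □

### 4.2. Admissibility in Three or More Dimensions

We use the method of Blyth (1951). By (2.2), it suffices to find proper priors that are at least $1/8$ on arbitrarily large centered balls and have $g(\pi)$ arbitrarily small.

Assume $\int_1^\infty H=\infty$, and put $\Gamma(\varepsilon)=\sup_{r\ge0}[\varepsilon u(r)-d(r)]$. This function is nondecreasing and $\Gamma(0)=0$. Separating the cases $u(r)\ge y^{-\nu}$ and $u(r)<y^{-\nu}$ shows that

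$$0\le\varepsilon\le H(y)\quad\Longrightarrow\quad\Gamma(\varepsilon)\le\varepsilon y^{-\nu}. \tag{4.5}$$

*Step 1: the priors.* Let $\beta_k\in[0,p]$ for $k\ge n$, with $\beta_k=p$ for all large $k$. Put

$$T_k=\sum_{n\le j<k}\beta_j,\qquad\psi(\theta)=-\sum_{k\ge n}\beta_k[1-\chi(2^{-k}\theta)],\qquad\pi=e^\psi.$$

Then $\pi=1$ on $B(0,2^n)$, and $\pi\le e^{-T_k}$ for $|\theta|\ge2^k$. The prior is proper because $e^p>2^p$. On the shell $2^k\le|\theta|\le2^{k+1}$,

$$|\nabla\psi|\lesssim2^{-k},\qquad\|\nabla^2\psi\|\lesssim\beta_k4^{-k}.$$

Take $n$ large enough that $|\nabla\psi|\le1$.

*Step 2: a bound for $g(\pi)$.* Fix $x$. Let $\rho=(2^n+|x|)/8$, let $\varepsilon(x)$ be the maximum of $\|\nabla^2\psi\|$ on $B(x,2\rho)$, and let $\lambda$ be the affine Taylor polynomial of $\psi$ at $x$. Set

$$\psi_x(\theta)=\lambda(\theta)+\chi\Big(\frac{\theta-x}{\rho}\Big)[\psi(\theta)-\lambda(\theta)].$$

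On $B(x,2\rho)$ we have $|\psi-\lambda|\le2\varepsilon(x)\rho^2$ and $|\nabla(\psi-\lambda)|\le2\varepsilon(x)\rho$. Thus $\|\nabla^2\psi_x\|\lesssim\varepsilon(x)$ on all of $\mathbb R^p$, and this bound is at most $1/2$ for large $n$.

The functions $\psi_x$ and $\psi$ agree on $B(x,\rho)$, and both are at most $\psi(x)+|\theta-x|$. Consequently

$$\int\varphi(\theta-x)e^{\psi_x(\theta)}d\theta\lesssim\pi(x),\qquad\big\|\varphi(\cdot-x)(e^\psi-e^{\psi_x})\big\|_1\lesssim e^{-\rho}.$$

Lemma 2.1 and (2.1) now give, with $A=A(p)$,

$$G\big(\varphi(\cdot-x)\pi\big)\lesssim\pi(x)\,\Gamma(A\varepsilon(x))+e^{-\rho}.$$

If $B(x,2\rho)$ meets the $k$th shell, then $2^{k-1}\le|x|\le2^{k+2}$, and so $\pi(x)\le e^pe^{-T_k}$. Integrating over $x$ yields

$$g(\pi)\lesssim\sum_{k\ge n}2^{kp}e^{-T_k}\,\Gamma(A_1\beta_k4^{-k})+\exp(-2^{n-3}), \tag{4.6}$$

where $A_1$ depends only on $p$.

*Step 3: the choice of $\beta_k$.* Fix $\Lambda>1$. Starting at $k=n$, define recursively

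$$y_k=\Lambda4^ke^{-T_k/(2p)},\qquad\beta_k=\min\{p,\ 4^kH(y_k)/A_1\},$$

up to the first index $K$ with $\beta_K=p$. Put $\beta_k=p$ for $k>K$. We shall use the fact that, for $c>0$,

$$\sum_k\beta_ke^{-cT_k}\le e^{cp}\sum_k\int_{T_k}^{T_{k+1}}e^{-ct}dt\le e^{cp}/c. \tag{4.7}$$

The index $K$ is finite. Otherwise $2\le y_{k+1}/y_k\le4$ for every $k\ge n$, and

$$\int_{y_n}^\infty H\le3\sum_ky_kH(y_k)=3\Lambda A_1\sum_k\beta_ke^{-T_k/(2p)}<\infty,$$

contrary to the assumption.

For $k\le K$, apply (4.5) with $y=y_k$. Since $\nu/(2p)\le1/2$, the $k$th term of (4.6) is at most

$$A_1\beta_k2^{k(p-2)}e^{-T_k}y_k^{-\nu}\le A_1\Lambda^{-\nu}\beta_ke^{-T_k/2}.$$

For $k>K$ we have $A_1p\,4^{-k}\le H(y_K)$. Applying (4.5) with $y=y_K$ bounds the $k$th term by

$$A_1p\,\Lambda^{-\nu}\,(2^{p-2}e^{-p})^{k-K}.$$

Together with (4.7), these bounds give $g(\pi)\lesssim\Lambda^{-\nu}+\exp(-2^{n-3})$. Letting $n$ and $\Lambda$ tend to infinity proves admissibility. □

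### 4.3. One and Two Dimensions

For large $L$ and $T\ge L$, let $\pi=e^\psi$ with

$$\psi(\theta)=-L^{-1}\log(1+|\theta|^2/L^2)-2\log(1+|\theta|^2/T^2).$$

This prior is proper and is at least $1/8$ on $B(0,L)$. It satisfies $\|\nabla^j\psi(\theta)\|\lesssim(L+|\theta|)^{-j}$ for $j=1,2,3$. In particular, $|\nabla\psi|\le1$ and $\|\nabla^2\psi\|\le1/2$.

Let $P_x$ be the quadratic Taylor polynomial of $\psi$ at $x$. Since $L+|x|\le(L+|x+tz|)(1+|z|)$ for $0\le t\le1$,

$$|\psi(x+z)-P_x(x+z)|\lesssim(1+|z|)^6(L+|x|)^{-3}.$$

Both $\psi(x+z)$ and $P_x(x+z)$ are at most $\psi(x)+|z|+|z|^2/4$. Thus $\varphi(\cdot-x)e^{P_x}$ has mass $\lesssim\pi(x)$, and its $L^1$ distance from $\varphi(\cdot-x)\pi$ is $\lesssim(L+|x|)^{-3}$.

This function is proportional to a normal density with precision $\Omega=I-\nabla^2\psi(x)$. That density gives mass at most $F(r(\det\Omega)^{1/(2p)})$ to a set of effective radius $r$. By the arithmetic–geometric mean inequality, $(\det\Omega)^{1/p}\le1+|\Delta\psi(x)|$. From (2.1), (2.5) and $s\ge F$ we obtain

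$$g(\pi)\lesssim\int\pi|\Delta\psi|+\int(L+|x|)^{-3}dx.$$

For $p=1$ this is $\lesssim1/L$. For $p=2$, the identity $\Delta\log(1+|x|^2/L^2)=4L^2/(L^2+|x|^2)^2$ gives

$$g(\pi)\lesssim\frac1L+\int\frac{(1+T^2|z|^2/L^2)^{-1/L}}{(1+|z|^2)^2}\,dz.$$

For fixed $L$ the last integral tends to zero as $T\to\infty$. Blyth's method applies again, and the proof of Theorem 4.1 is complete. □

### 4.4. Particular Size Functions

**Example 4.1.** Table 4.1 classifies the three families studied in CHR.

Table 4.1. Optimality of the empty set when $X\sim N_p(\theta,I)$.

| $s(r)$ | Range | Some proper prior has a trivial set | $\emptyset$ minimax | $\emptyset$ admissible | $\emptyset$ proper Bayes |
|---|---|---|---|---|---|
| $r^p/(a+r^p)$ | $a>0$ | no | no | no | no |
| $F(ar)$ | $a<1$ | no | no | no | no |
| | $a=1$ | no | yes | iff $p\le2$ | no |
| | $a>1$ | yes | yes | yes | yes |
| $1-e^{-ar^2/2}$ | $p=1$ or $a<1$ | no | no | no | no |
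| | $p\ge2$, $a=1$ | no | yes | yes | no |
| | $p\ge2$, $a>1$ | yes | yes | yes | yes |

The entries follow from Theorems 3.4 and 4.1 and the minimax condition $s\ge F$. For $a=1$ and $p\ge3$, the second family has $H(y)=0$ for large $y$. The third has $d(r)/u(r)\gtrsim(1+r^2)^{-1}$, so $H(y)\gtrsim1/\log y$ for large $y$. Theorem 3.3 of CHR excludes $a=1$ because its conjugate family contains the improper Lebesgue prior.

**Example 4.2.** Let $s=F+F^\gamma(1-F)$ with $\gamma>1$. Then $\emptyset$ is minimax in every dimension. It is never proper Bayes, since $s/F\to1$ at zero.

The ratio $d/u$ is bounded below by a positive multiple of $u^{\gamma-1}$, and has exactly that order as $r\to0$. For $p\ge3$, therefore, $H(y)$ has order $y^{-\nu(\gamma-1)}$. Hence $\emptyset$ is admissible if and only if

$$p\le\frac{2\gamma}{\gamma-1}.$$

For $\gamma=2$, inadmissibility begins in dimension five. Any dimension from three onward can be made the threshold by a suitable choice of $\gamma$.

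## 5. Conclusion

For a normal mean, each of the standard senses in which the empty set can be optimal is now an explicit property of the size function. These properties are distinct. As Table 4.1 shows, $\emptyset$ can be admissible although no proper prior would report it at any observation.

For the choice of a loss, the most useful result is Theorem 3.3. It supports the recommendation of the rational loss in CHR by a guarantee that needs only a proper prior and an integrable likelihood.

Some limits remain. The converse in Theorem 3.2 assumes a regular likelihood, and Theorems 3.4 and 4.1 concern a normal model with known variance. We have also not addressed whether the volume of a Bayes set increases with an estimated scale, which is the other aspect of Berger's paradox.

## Appendix

The first lemma removes randomization, in the spirit of Dvoretzky, Wald and Wolfowitz (1951).

**Lemma A.1.** *Let $R$ be the risk of the randomized estimator of Section 4.1. For each $\epsilon>0$ there is a nonrandomized estimator whose risk differs from $R(\theta)$ by at most $\epsilon(1+|\theta|)^{-p-2}$ for all $\theta$.*

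*Proof.* Partition $\mathbb R^p$ into unit cubes $Q_1,Q_2,\dots$. On $Q_j$ only finitely many $a_k$ are nonzero. For these $k$, put

$$K_{k,\theta}(x)=(1+|\theta|)^{p+2}\varphi(x-\theta)\big[\mathbb I(|x-\theta|\le r_k)-s(r_k)\big].$$

The map $\theta\mapsto K_{k,\theta}$ is continuous into $L^1(Q_j)$ and tends to zero as $|\theta|\to\infty$. Its range is therefore relatively compact.

Divide $Q_j$ into small congruent cubes $Q$. Since $\sum a_k\le1$, each $Q$ contains disjoint slabs of volumes $\int_Qa_k$. Let $U_{jk}$ be the union of the slabs with index $k$. As the mesh tends to zero, $\mathbb I_{U_{jk}}-a_k$ tends to zero weak* in $L^\infty(Q_j)$, and hence uniformly on compact subsets of $L^1(Q_j)$. For a fine enough mesh,

$$\sup_\theta\sum_k\Big|\int_{Q_j}(\mathbb I_{U_{jk}}-a_k)K_{k,\theta}\Big|\le\epsilon2^{-j}.$$

Report $B(x,r_k)$ when $x\in\bigcup_jU_{jk}$, and $\emptyset$ when $x$ lies in none of these sets. Summing over $j$ gives the bound. □

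**Lemma A.2.** *If $p\ge3$ and $s\ge F$, conditions b and c of Theorem 4.1 are equivalent.*

*Proof.* Write $D_t=D(t^{-1/2})$, which is nondecreasing in $t$. The integral in c equals $\frac12\int_0^1(t/D_t)^{1/\nu}dt$. For $0<t<1$ let $Y(t)=\sup\{y:H(y)>t\}$. This is positive because $H=1$ near zero, and $\int_0^1Y=\int_0^\infty H$.

Put $A=2^{p/2}$. If $At<1$ and $y<Y(At)$, then (2.5) and (4.5) give $D_t\le\Gamma(At)\le Aty^{-\nu}$. Hence $(t/D_t)^{1/\nu}\ge A^{-1/\nu}Y(At)$, and b implies c.

Conversely, suppose $\int_0^\infty H<\infty$. Then $Y$ is finite and $tY(t)\to0$ as $t\to0$. For small $t$, the number $y=2Y(t/16)$ satisfies $y\le1/t$ and $H(y)\le t/16$. There is thus an $r$ with

$$u(r)\ge y^{-\nu}\ge t^\nu,\qquad d(r)\le tu(r)/16.$$

The first inequality gives $r^2\lesssim\log(1/t)$, so $e^{-tr^2/2}\ge1/2$ for small $t$. By (2.5),

$$D_t\ge\Big(\frac t8-\frac t{16}\Big)u(r)\ge\frac{t\,y^{-\nu}}{16}.$$

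Therefore $(t/D_t)^{1/\nu}\lesssim Y(t/16)$ near zero. Away from zero the integrand is bounded, by monotonicity of $D_t$. The integral in c is finite. □
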